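# Nonsmooth Hidden Convex Optimization with a Tight Distortion Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of hidden convex functions, which become convex after an unknown invertible change of variables. Such functions arise in reinforcement learning, control, and revenue management. Known global convergence rates require the objective to be smooth or weakly convex. It has remained unclear whether a well-conditioned change of variables is enough by itself. We determine how well conditioned it must be. Suppose that the change of variables distorts distances in the unit ball of $\mathbb R^d$ by a factor of at most $1+\eta$. For every fixed accuracy $\varepsilon\le1/2$, the problem changes from easy to intractable at $\eta=\Theta(1/\log d)$. Below this threshold, a smoothed gradient method finds an $\varepsilon$-optimal point with $O(\varepsilon^{-2})$ queries, as in convex optimization. Above it, every randomized algorithm needs $2^{\Omega(d^{1/4})}$ queries, and $2^{\Omega(d^{1/3})}$ queries for any fixed $\eta>0$. The lower bound holds when all derivatives are available and the underlying convex function is a known linear function, and it extends to a known quadratic. Its proof places an exponentially long chain of hidden features inside a near-isometry of the ball.

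## 1 Introduction

**Table 1.** Oracle complexity of hidden convex optimization with accuracy $\varepsilon\le 1/2$ and distortion $1+\eta$ (see Definition 3.1). Here $C_1$ is a universal constant.

| Reference | Extra assumption on $F$ | Distortion | Complexity |
|---|---|---|---|
| Fatkhullin et al. (2024) | $L$-smooth | bounded | $\widetilde O(L\varepsilon^{-1})$ |
| Fatkhullin et al. (2024, 2025) | $L$-weakly convex | bounded | $\widetilde O(L\varepsilon^{-3})$ |
| **This work** (Corollary 5.5) | none | $\eta\le \varepsilon/(C_1\log(d/\varepsilon))$ | $O(\varepsilon^{-2})$ |
| **This work** (Corollary 5.5) | none | $\eta\ge C_1/\log d$ | $2^{\Omega(d^{1/4})}$ |
| **This work** (Theorem 5.4) | none | any fixed $\eta>0$ | $2^{\Omega(d^{1/3})}$ |

We study hidden convex optimization,
$$
\min_{x\in X}\ \{F(x):=H(c(x))\}, \tag{1}
$$
where $X\subset\mathbb R^d$ is convex, $c$ is an invertible map onto a convex set, and $H$ is convex. The algorithm can query $F$, but it has no access to $c$.

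This structure appears in policy optimization, where $c$ maps a policy to its occupancy measure (Zhang et al., 2020a). It also appears in control, revenue management, and nonlinear least squares (Fatkhullin et al., 2024). When $c^{-1}$ is Lipschitz, gradient methods converge to a global minimum at rates independent of the dimension (Fatkhullin et al., 2024, 2025).

These rates assume that $F$ is weakly convex, and they grow with the modulus of weak convexity. A piecewise linear change of variables can already violate this assumption. For example, the nonsmooth Rosenbrock function $\max\{|x_1-1|/4,\ |x_2-2|x_1|+1|\}$ is a norm composed with a bi-Lipschitz bijection of the plane, and it has a concave kink at $(0,1)$.

For local guarantees, weak convexity is known to be unnecessary. Randomized methods find Goldstein stationary points of arbitrary Lipschitz functions at dimension-free rates (Zhang et al., 2020b; Davis et al., 2022; Cutkosky et al., 2023). We ask whether the same is true of the global guarantee:

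> *Without weak convexity, does a well-conditioned change of variables make a hidden convex problem tractable?*

### 1.1 Contributions of this paper

We show that the answer is no for every constant distortion greater than one. We also locate, up to a constant factor in $\eta$, the distortion $1+\eta$ at which the answer changes.

On the positive side, $T$ steps of a randomly smoothed gradient method give expected error $O(T^{-1/2}+\eta\log(dT))$ (Theorem 4.2). This needs no regularity beyond Lipschitz continuity, and it allows stochastic gradients.

Our main result shows that the factor $\log d$ cannot be avoided. For every $\eta\in(0,1]$, any randomized algorithm needs
$$
2^{\lfloor e^{-O(1/\eta)}d^{1/3}\rfloor}
$$
queries to reach constant accuracy (Theorem 5.4). In the hard instances, $c$ is a smooth diffeomorphism of the unit ball and $F$ is its first coordinate. Thus $\|\nabla F\|$ is within a factor $1+\eta$ of one everywhere. A similar bound holds when $H$ is a squared Euclidean distance, so hidden strong convexity does not help (Theorem 6.1). Table 1 compares these results with the known rates.

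The proof builds a chain of hidden features, of which each query reveals at most one. The usual constructions spend one dimension on each link. We use nonlinear features that share coordinates, and we switch them on and off along a binary tree. The chain has about $2^n$ links, but at most $2n$ are in use at any point. Each link acts as a slowly varying rotation, and an energy identity shows that the distortions of these rotations do not accumulate.

The threshold is tight in $d$ for each fixed accuracy. We do not determine its dependence on $\varepsilon$, and we do not claim that the exponent $1/3$ is optimal.

## 2 Related work

**Hidden convexity.** Nesterov and Polyak (2006) analyze cubic regularization on smooth nonlinear transformations of convex functions. Ghai et al. (2022) study online learning under smooth reparameterizations. Fatkhullin et al. (2024) formulate the general class (1) and prove rates for smooth and weakly convex objectives. In the weakly convex case, their guarantee concerns the Moreau envelope. Fatkhullin et al. (2025) obtain the $\widetilde O(\varepsilon^{-3})$ rate for the objective itself and allow functional constraints.

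The Chebyshev–Rosenbrock functions are hidden convex examples on which descent methods are very slow (Gürbüzbalaban and Overton, 2012; Jarre, 2013). Their distortion is exponential in $d$, and they do not give lower bounds for general algorithms. We know of no earlier result that decides the tractability of (1) at bounded distortion without weak convexity.

**Lower bounds for nonsmooth optimization.** Chains that reveal one hidden direction per query go back to Nemirovski and Yudin (1983). Our simulation argument follows the robust zero-chain method of Carmon et al. (2020).

For general Lipschitz functions, it is intractable to get near a stationary point (Kornowski and Shamir, 2022) or to guarantee a meaningful local decrease (Kornowski et al., 2024). Those results do not concern hidden convex functions. Lower bounds for approximately convex functions flatten the objective along a hidden direction inside a thin region (Singer and Vondrák, 2015; Risteski and Li, 2016). We also hide a direction in a thin slab. However, a coordinate of a near-isometry cannot be flat anywhere, and our construction is designed to get around this obstacle.

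**Near-isometries.** John (1961) initiated the quantitative study of maps with small distortion. His logarithmic spiral, which produces a large rotation over many scales, is the model for our individual links. A map of the ball with distortion $1+\eta$ is within $O(\eta\log d)$ of an isometry, and the logarithm is necessary (Matoušková, 2002; Kalton, 2003). Our upper bound uses an elementary estimate of the same kind, together with randomized smoothing (Duchi et al., 2012; Yousefian et al., 2012). Our lower bound shows that optimization becomes intractable at the same scale at which this rigidity fails.

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\mathbb B$ for the closed unit ball of $\mathbb R^d$, where $d\ge2$. The letter $C$ denotes a universal constant that may change between occurrences. Constants with subscripts are fixed.

### 3.1 Problem setting

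We take $X=\mathbb B$ and normalize the scales of $H$ and $c$.

**Definition 3.1.** For $\eta\in(0,1]$, the class $\mathcal F_d(\eta)$ consists of the functions $F=H\circ c$ on $\mathbb B$ with the following properties.

1. The map $c:\mathbb B\to\mathbb R^d$ has convex image and *distortion* at most $1+\eta$, meaning that
$$
(1+\eta)^{-1}\|x-y\|\le\|c(x)-c(y)\|\le(1+\eta)\|x-y\|\qquad(x,y\in\mathbb B).
$$
2. The function $H$ is convex and $1$-Lipschitz on $c(\mathbb B)$.

Every such $F$ is $2$-Lipschitz, and it is hidden convex in the sense of Fatkhullin et al. (2024, Definition 1). We write $F^*=\min_{\mathbb B}F$.

### 3.2 Oracle models

Queries and outputs lie in $\mathbb B$. For the upper bound, we use a stochastic gradient oracle.

**Assumption 3.2.** At every interior point $y$ where $F$ is differentiable, the oracle returns a vector $g$ with $\mathbb E[g]=\nabla F(y)$ and $\mathbb E\|g\|^2\le G^2$, conditionally on the past. Here $G\ge1$.

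Exact gradients satisfy this assumption with $G=2$.

For the lower bound, we allow any *local oracle*. Such an oracle gives the same answer at $x$ for any two functions that agree on a neighborhood of $x$ in $\mathbb B$. For instance, it may return the exact value and all derivatives of $F$ at $x$. Computation between queries is unrestricted.

## 4 Below the threshold

This section analyzes projected gradient descent with randomly perturbed queries.

> **Algorithm 1: Smoothed gradient descent**
>
> **Require:** number of queries $T\ge4$.
>
> 1. Set $r=T^{-1/2}$, $K=(1-r)\mathbb B$, and $x_1=0$.
> 2. For $t=1,\dots,T$, draw $\zeta_t$ uniformly from $\mathbb B$, query $g_t$ at $x_t+r\zeta_t$, and let $x_{t+1}$ be the projection of $x_t-g_t/(G\sqrt T)$ onto $K$.
>
> **Return:** a point $\hat x$ drawn uniformly from $x_1,\dots,x_T$.

A map with small distortion can turn a segment by only $O(\eta)$ each time the scale is halved. Difference quotients of $F$ therefore satisfy an approximate convexity inequality, which we prove in Appendix A.

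**Lemma 4.1.** Let $F\in\mathcal F_d(\eta)$. For all $x,y\in\mathbb B$ and all integers $k\ge0$,
$$
2^k\big(F(x+2^{-k}(y-x))-F(x)\big)\le F(y)-F(x)+C\eta k\|y-x\|.
$$

The error diverges as $k\to\infty$, so the lemma says nothing about the gradient of $F$ itself. After smoothing, it is enough to take $k=O(\log(dT))$.

**Theorem 4.2.** Let $F\in\mathcal F_d(\eta)$, and suppose that Assumption 3.2 holds. The output of Algorithm 1 satisfies
$$
\mathbb E[F(\hat x)]-F^*\le C\Big(\frac G{\sqrt T}+\eta\log(dT)\Big).
$$

*Proof.* Extend $F$ to a $2$-Lipschitz function on $\mathbb R^d$. Let $F_r(x)=\mathbb E F(x+r\zeta)$, with $\zeta$ uniform on $\mathbb B$. We use three standard properties of uniform smoothing (Yousefian et al., 2012; Lin et al., 2022): $|F_r-F|\le2r$, $\nabla F_r(x)=\mathbb E\nabla F(x+r\zeta)$, and $\nabla F_r$ is $(C\sqrt d/r)$-Lipschitz.

For $x,y\in K$, apply Lemma 4.1 to $x+r\zeta$ and $y+r\zeta$, and average over $\zeta$. The smoothness of $F_r$ then gives
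$$
\langle\nabla F_r(x),y-x\rangle\le F_r(y)-F_r(x)+C\eta k+C2^{-k}\sqrt d/r.
$$
Taking $k=\lceil\log_2(\sqrt d/r^2)\rceil$ yields
$$
F_r(x)-F_r(y)\le\langle\nabla F_r(x),x-y\rangle+C\big(r+\eta\log(dT)\big). \tag{2}
$$

Let $y=(1-r)x^*$, where $x^*$ minimizes $F$, and write $h=1/(G\sqrt T)$. Since projection is nonexpansive,
$$
2h\langle g_t,x_t-y\rangle\le\|x_t-y\|^2-\|x_{t+1}-y\|^2+h^2\|g_t\|^2.
$$
Summing over $t$ and taking expectations gives
$$
\frac1T\sum_{t=1}^T\mathbb E\langle\nabla F_r(x_t),x_t-y\rangle\le\frac G{\sqrt T}.
$$
The claim follows from (2), $|F_r-F|\le2r$, and $F(y)\le F^*+2r$. ∎

## 5 Above the threshold

This section constructs a random near-isometry with one coordinate that is hard to minimize. The proofs of the three lemmas are given in Appendix B.

### 5.1 Proposed construction

The objective will equal $\langle v,x\rangle$ outside a thin slab, where $v$ is a hidden unit vector. An algorithm that does not know $v$ queries only inside this slab. There, we rotate the coordinate $\langle v,x\rangle$ with a random nonlinear feature, so that the objective displays the feature instead. That feature is hidden in turn by finer ones. Once a feature has been learned, the algorithm can make it large, which undoes its rotation and exposes the next feature.

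Fix integers $n\ge1$ and $\Lambda\ge\Lambda_0$, where $\Lambda_0$ is a sufficiently large universal constant. Set
$$
m=n^2\Lambda^{12},\qquad a_j=\frac{\Lambda^{-5-2j}}{\sqrt n},\qquad \ell_j=\frac{a_j}{\Lambda\sqrt n},\qquad R_j=\Lambda a_{j-1},
$$
and assume that $d\ge(2n+1)m$.

**Tree and blocks.** The nodes are the binary strings $\nu$ of length $|\nu|\le n$. The root is the empty string $\varnothing$, and the children of $\omega$ are $\omega0$ and $\omega1$. Number the nodes from $1$ to $N=2^{n+1}-1$ in post-order: first the subtree of $\omega0$, then the subtree of $\omega1$, and then $\omega$. We identify each node with its number, so the root is $N$.

Choose $2n+1$ disjoint blocks of $m$ coordinates. One block belongs to the root. Each of the others is shared by all nodes with a given depth and a given last bit. Let $x_{[\nu]}$ denote the restriction of $x$ to the block of $\nu$.

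**Features.** Let $v$ have independent uniform entries $\pm m^{-1/2}$ in the root block and zeros elsewhere. Let the phases $\phi_{\nu,i}$ be independent and uniform on $[0,2\pi]$. In the manner of random Fourier features (Rahimi and Recht, 2007), define
$$
s_\varnothing(x)=\langle v,x\rangle,\qquad
s_\nu(x)=\ell_{|\nu|}\sqrt{\frac2m}\sum_{i=1}^m\sin\Big(\frac{x_{[\nu],i}}{\ell_{|\nu|}}+\phi_{\nu,i}\Big)\quad(\nu\ne\varnothing).
$$

Fix a smooth nonincreasing function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and vanishes exactly on $[1,\infty)$. For $\nu\neq\varnothing$, put
$$
b_\nu=\Lambda^2\Big[(\|\nabla s_\nu\|^2-1)^2+n\langle\nabla s_\nu,x\rangle^2\Big],\qquad
w_\nu=3\big(1-\chi(b_\nu-1)\big).
$$
The variable $w_\nu$ will disable the feature wherever its gradient is far from a unit vector orthogonal to $x$.

**Switches.** Define
$$
\Phi(z)=z^2\big(1-\chi(z^2-1)\big),\qquad
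\Theta(\sigma)=\chi\Big(\frac{\log(\sigma/2)}{2\log\Lambda}\Big),\qquad
\gamma_i(z)=\chi(2^iz-1)\quad(i\ge1),
$$
with $\Theta(0)=1$. Thus $\Phi$ vanishes on $[-1,1]$, and $\Theta$ decreases slowly from $1$ to $0$ on $[2,2\Lambda^2]$. The function $\gamma_i$ equals $1$ for $z\le2^{-i}$ and vanishes for $z\ge2^{1-i}$.

Let $I(\omega1)=\{\omega,\omega1\}$ and $I(\omega0)=\{\omega,\omega1,\omega0\}$. For $\nu\ne\varnothing$, set
$$
\sigma_\nu=\sum_{\mu\in I(\nu)}\Phi\big(s_\mu/a_{|\nu|-1}\big),\qquad\theta_\nu=\Theta(\sigma_\nu).
$$
A node $\alpha\ne\varnothing$ controls its descendants $i$ levels below it through the factor
$$
\Gamma_{\alpha,i}=\gamma_i(w_\alpha)\prod_{\mu\in I(\alpha)}\gamma_i\Big(\frac{2s_\mu^2}{a_{|\alpha|-1}^2}-1\Big)\times
\begin{cases}1,&\alpha=\omega0,\\ \gamma_i(2-\sigma_{\omega0}-w_{\omega0}),&\alpha=\omega1.\end{cases} \tag{3}
$$
The last term makes the proper descendants of $\omega0$ and of $\omega1$ mutually exclusive, which lets them share coordinates. Taking the product over the non-root proper ancestors $\alpha$ of $\nu$, define
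$$
\kappa_\nu=\chi(w_\nu-2)\prod_\alpha\Gamma_{\alpha,|\nu|-|\alpha|},\qquad
g_\nu=\kappa_\nu\theta_\nu s_\nu,\qquad
p_\nu=\kappa_\nu(\theta_\nu+s_\nu\,\partial_\nu\theta_\nu). \tag{4}
$$
Here $\partial_\mu\theta_\nu$ is the partial derivative in the variable $s_\mu$, with $\theta_\nu$ regarded as a function of $(s_\mu)_{\mu\in I(\nu)}$.

**Rotations.** Start from $t_N=s_N$. For $k=N-1,\dots,1$, set
$$
t_k=\frac{(1-p_k^2)\,t_{k+1}+2g_k}{1+p_k^2},\qquad
\Delta_k=-(t_k+t_{k+1})\,p_k. \tag{5}
$$
If $p_k$ is constant and $g_k=p_ks_k$, then $(t_{k+1},s_k)\mapsto(t_k,s_k+\Delta_k)$ is a rotation. It is the identity when $p_k=0$. When $p_k=1$, it is a quarter turn, and $t_k=s_k$ carries no information about $t_{k+1}$.

Finally, put $\Delta_N=t_1-s_N$ and define
$$
F(x)=t_1(x),\qquad c_0(x)=x+\sum_{k=1}^N\Delta_k(x)\nabla s_k(x). \tag{6}
$$
Both functions are smooth, and $F=\langle v,c_0\rangle$. A small correction of $c_0$ preserves this identity and maps the ball onto itself.

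**Lemma 5.1.** For every choice of $v$ and of the phases, there is a smooth bijection $c:\mathbb B\to\mathbb B$ with distortion at most $1+C/\log\Lambda$ such that $F=\langle v,c\rangle$. Moreover, $|F(x)-\langle v,x\rangle|\le C\Lambda^{-4}$ on $\mathbb B$.

The distortion in this lemma does not depend on $n$.

### 5.2 Query complexity

Call a node $\nu$ *quiet* at $x$ if $|s_\nu(x)|<a_{|\nu|}/2$ and, when $\nu$ is not the root, $b_\nu(x)<1$. A feature that the algorithm has not yet seen is quiet with high probability.

**Lemma 5.2.** For each fixed $x\in\mathbb B$ and each node $\nu$, the probability that $\nu$ is not quiet at $x$ is at most $6e^{-n\Lambda^2/16}$.

For $k<N$, define $F^{(k)}$ by the same formulas as $F$, with $s_i$ and $w_i$ replaced by zero for all $i>k$. This function depends only on the phases of nodes $1,\dots,k$.

**Lemma 5.3.** Let $k<N$. If the nodes $k,\dots,N$ are quiet at $x$, then $F=F^{(k)}$ on a neighborhood of $x$.

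These three lemmas give the lower bound.

**Theorem 5.4.** There is a universal constant $C_0$ with the following property. Let $\eta\in(0,1]$, and suppose that $n:=\lfloor e^{-C_0/\eta}d^{1/3}\rfloor\ge1$. For every randomized algorithm making at most $2^n$ queries to a local oracle, there is an $F\in\mathcal F_d(\eta)$ on which its output $\hat x$ satisfies
$$
\Pr\big[F(\hat x)-F^*\ge0.9\big]\ge0.9.
$$
The function $F$ can be taken to be the first coordinate of a smooth bijection of $\mathbb B$ with distortion at most $1+\eta$.

*Proof.* Take $\Lambda=\lceil e^{C'/\eta}\rceil$, where the universal constant $C'$ is large enough that $\Lambda\ge\Lambda_0$ and Lemma 5.1 gives distortion at most $1+\eta$. For a large enough $C_0$, we have $(2n+1)m\le3n^3\Lambda^{12}\le d$, so the construction applies. Composing $c$ with an orthogonal map that sends $v$ to the first basis vector puts $F$ in the stated form. Since $c(\mathbb B)=\mathbb B$, we have $F^*=-1$.

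Fix the random seed of the algorithm. We may assume that it makes exactly $T=2^n\le N-1$ queries, and we extend it arbitrarily to transcripts on which it is undefined. Consider a simulated run in which the $k$th query $x^k$ is answered using $F^{(k)}$, and let $x^{T+1}$ be its output.

The point $x^k$ depends only on the phases of nodes $1,\dots,k-1$. It is therefore independent of the features of nodes $k,\dots,N$. Let $\mathcal E$ be the event that these nodes are quiet at $x^k$ for every $k\le T+1$. By Lemma 5.2,
$$
\Pr[\mathcal E^c]\le6N^2e^{-n\Lambda^2/16}\le24\cdot4^ne^{-n\Lambda^2/16}\le0.1.
$$

On $\mathcal E$, Lemma 5.3 and induction on $k$ show that the simulated run coincides with the run on $F$. The root is then quiet at $\hat x=x^{T+1}$, so
$$
F(\hat x)\ge-a_0/2-C\Lambda^{-4}\ge-0.01. \tag{7}
$$
Thus (7) holds with probability at least $0.9$ over the instance and the seed. By averaging, it holds with probability at least $0.9$ over the seed for some fixed instance. ∎

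Together, the upper and lower bounds locate the threshold.

**Corollary 5.5.** There is a universal constant $C_1$ such that the following hold for all $\varepsilon\in(0,1/2]$ and $\eta\in(0,1]$.

1. If $\eta\le\varepsilon/(C_1\log(d/\varepsilon))$, then $O(\varepsilon^{-2})$ gradient queries suffice for expected error $\varepsilon$ on $\mathcal F_d(\eta)$.
2. If $\eta\ge C_1/\log d$, then expected error $\varepsilon$ on $\mathcal F_d(\eta)$ requires more than $2^{\lfloor d^{1/4}\rfloor}$ queries to any local oracle.

*Proof.* The first claim follows from Theorem 4.2 with $G=2$ and $T=\lceil C\varepsilon^{-2}\rceil$. For the second, take $C_1\ge12C_0$. Then $e^{-C_0/\eta}d^{1/3}\ge d^{1/4}$, and Theorem 5.4 gives expected error at least $0.81$. ∎

## 6 Strongly convex setting

When $F$ is weakly convex, strong convexity of $H$ improves the rates (Fatkhullin et al., 2024). Without a bound on weak convexity, the problem remains hard even for least squares with a nearly isometric residual map.

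**Theorem 6.1.** Let $u^*=(-1,-2,0,\dots,0)$, and let $\eta$ and $n$ be as in Theorem 5.4, with $C_0$ increased if necessary. For every randomized algorithm making at most $2^n$ queries to a local oracle, there is a smooth bijection $c:\mathbb B\to\mathbb B$ with distortion at most $1+\eta$ for which the following holds. On the objective $\|c(x)-u^*\|^2$, the algorithm has error at least $0.4$ with probability at least $0.9$.

The proof, in Appendix C, adjusts one more coordinate of $c$ so that the quadratic term reveals nothing about the hidden features.

## References

- Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. *NeurIPS*, 2022.
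- J. C. Duchi, P. L. Bartlett, and M. J. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 2012.
- I. Fatkhullin, N. He, and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108, 2024.
- I. Fatkhullin, N. He, G. Lan, and F. Wolf. Global solutions to non-convex functional constrained problems with hidden convexity. arXiv:2511.10626, 2025.
- U. Ghai, Z. Lu, and E. Hazan. Non-convex online learning via algorithmic equivalence. *NeurIPS*, 2022.
- M. Gürbüzbalaban and M. L. Overton. On Nesterov's nonsmooth Chebyshev–Rosenbrock functions. *Nonlinear Analysis*, 2012.
- F. Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optimization Methods and Software*, 2013.
- F. John. Rotation and strain. *Communications on Pure and Applied Mathematics*, 1961.
- N. J. Kalton. A remark on quasi-isometries. *Proceedings of the American Mathematical Society*, 2003.
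- G. Kornowski, S. Padmanabhan, and O. Shamir. On the hardness of meaningful local guarantees in nonsmooth nonconvex optimization. Preprint, 2024.
- G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *Journal of Machine Learning Research*, 2022.
- T. Lin, Z. Zheng, and M. I. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. *NeurIPS*, 2022.
- E. Matoušková. Almost isometries of balls. *Journal of Functional Analysis*, 2002.
- A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 2006.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.
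- Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.
- F. Yousefian, A. Nedić, and U. V. Shanbhag. On stochastic gradient and subgradient methods with adaptive steplength sequences. *Automatica*, 2012.
- J. Zhang, A. Koppel, A. S. Bedi, C. Szepesvári, and M. Wang. Variational policy gradient method for reinforcement learning with general utilities. *NeurIPS*, 2020a.
- J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020b.

## A Deferred proofs for Section 4

We first show that $c$ nearly preserves midpoints.

**Lemma A.1.** If $c$ is as in Definition 3.1 and $x\pm u\in\mathbb B$, then
$$
M:=\tfrac12\big(c(x+u)+c(x-u)\big)-c(x)
$$
satisfies $\|M\|\le C\eta\|u\|$.

*Proof.* Let $r=\|u\|\le1$, and assume that $M\neq0$. By invariance of domain, the boundary of $c(\mathbb B)$ lies in $c(\partial\mathbb B)$. It is therefore at distance at least $1/2$ from $c(0)$, so $c(\mathbb B)$ contains the ball of radius $1/2$ around $c(0)$. By convexity, it contains the two points
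$$
Z_\pm=(1-r)c(x)+r\Big(c(0)\pm\frac M{2\|M\|}\Big).
$$
Let $Z=c(z)$ be either one. Then $\|Z-c(x)\|\le3r$, and hence $\|z-x\|\le6r$. Expanding squares gives
$$
\sum_\pm\big(\|Z-c(x\pm u)\|^2-\|c(x)-c(x\pm u)\|^2\big)-2\|Z-c(x)\|^2=-4\langle Z-c(x),M\rangle.
$$
The left side vanishes when each point is replaced by its preimage. The distances between these preimages are at most $7r$, and $c$ changes each squared distance by a relative error of at most $3\eta$. Hence $|\langle Z_\pm-c(x),M\rangle|\le C\eta r^2$. Subtracting gives $r\|M\|=\langle Z_+-Z_-,M\rangle\le C\eta r^2$. ∎

*Proof of Lemma 4.1.* Let $D_i=2^i\big(c(x+2^{-i}(y-x))-c(x)\big)$. Applying Lemma A.1 to the segment from $x$ to $x+2^{-i}(y-x)$ gives $\|D_{i+1}-D_i\|\le C\eta\|y-x\|$. Summing over $i<k$, we obtain
$$
\big\|c(x+2^{-k}(y-x))-(1-2^{-k})c(x)-2^{-k}c(y)\big\|\le C\eta k2^{-k}\|y-x\|.
$$
The claim follows because $H$ is convex and $1$-Lipschitz on the convex set $c(\mathbb B)$. ∎

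## B Deferred proofs for Section 5

Throughout this appendix, constants do not depend on $n$, $\Lambda$, or the random choices.

### B.1 Information revealed by a query

*Proof of Lemma 5.2.* We use Hoeffding's inequality: independent centered variables with $|Y_i|\le B_i$ satisfy
$$
\Pr\Big[\Big|\sum_i Y_i\Big|\ge t\Big]\le2\exp\Big(-\frac{t^2}{2\sum_i B_i^2}\Big).
$$
For the root, this gives failure probability at most $2e^{-ma_0^2/8}=2e^{-n\Lambda^2/8}$.

Now let $|\nu|=j\ge1$. The angles $\varphi_i=x_{[\nu],i}/\ell_j+\phi_{\nu,i}$ are independent and uniform modulo $2\pi$, and
$$
\|\nabla s_\nu\|^2-1=\frac1m\sum_i\cos2\varphi_i,\qquad
\langle\nabla s_\nu,x\rangle=\sqrt{\frac2m}\sum_ix_{[\nu],i}\cos\varphi_i.
$$
Therefore
$$
\begin{aligned}
\Pr\big[|s_\nu|\ge a_j/2\big]&\le2e^{-n\Lambda^2/16},\\
\Pr\big[\,\big|\|\nabla s_\nu\|^2-1\big|\ge1/(2\Lambda)\big]&\le2e^{-m/(8\Lambda^2)},\\
\Pr\big[|\langle\nabla s_\nu,x\rangle|\ge1/(2\Lambda\sqrt n)\big]&\le2e^{-m/(16n\Lambda^2)}.
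\end{aligned}
$$
Each bound is at most $2e^{-n\Lambda^2/16}$. Outside these three events, $\nu$ is quiet. ∎

*Proof of Lemma 5.3.* Quietness is an open condition, so it suffices to prove equality at $x$.

Let $\mu$ be quiet. If $\mu$ is not the root, then $w_\mu=0$. In the switches, $s_\mu$ occurs only at scales $a\ge a_{|\mu|}$. At these scales,
$$
\Phi(s_\mu/a)=\Phi'(s_\mu/a)=0,\qquad\gamma_i(2s_\mu^2/a^2-1)=1.
$$
Setting the variables of the nodes $k+1,\dots,N$ to zero therefore leaves $p_i$ and $g_i$ unchanged for all $i\le k$. It remains to find some $i\le k$ with $p_i=1$. For such an $i$, equation (5) gives $t_i=g_i$, and then $t_1$ is determined by the unchanged quantities.

Let $\alpha_1,\dots,\alpha_j=k$ be the path from the root to $k$, with the root omitted. Every node of $I(\alpha_l)$ has number at least $k$, so it is quiet. Hence $\sigma_{\alpha_l}=w_{\alpha_l}=0$. Moreover, every term of (3) for $\alpha=\alpha_l$ equals $1$, except possibly the last term when $\alpha_l$ ends in $1$.

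Suppose first that $\sigma_{\omega0}+w_{\omega0}\ge2$ whenever $l<j$ and $\alpha_l=\omega1$. Then these last terms also equal $1$ for $l<j$. Thus $\kappa_k=1$ and $p_k=1$.

Otherwise, take the smallest $l<j$ with $\alpha_l=\omega1$ and $\sigma_{\omega0}+w_{\omega0}<2$. The non-root proper ancestors of $\omega0$ are $\alpha_1,\dots,\alpha_{l-1}$, and their factors equal $1$ by minimality. Since $\sigma_{\omega0}<2$ and $w_{\omega0}<2$, we get $p_{\omega0}=1$. The node $\omega0$ precedes the subtree of $\omega1$, which contains $k$. ∎

### B.2 Active nodes

Fix $x\in\mathbb B$. Call $\nu\ne\varnothing$ *active* if $\kappa_\nu\theta_\nu>0$ at $x$.

All derivatives of $\chi$ vanish where $\chi$ does. At an inactive node $k$, the functions $g_k$ and $p_k$ therefore vanish at $x$ together with their gradients. By (5), the same holds for $\Delta_k$ and $t_k-t_{k+1}$. So inactive nodes can be ignored when computing $c_0(x)$ and its Jacobian.

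For $\nu\ne\varnothing$, write
$$
\rho_\nu=a_{|\nu|-1}\sqrt{2+\sigma_\nu},\qquad\beta_\nu=t_\nu+t_{\nu+1},
$$
where $\nu+1$ is the next node in post-order. Since $z^2\le2+\Phi(z)$, we have $|s_\mu|\le\rho_\nu$ for all $\mu\in I(\nu)$.

**Lemma B.1.** The following hold at $x$.

1. Let $\alpha$ be a non-root proper ancestor of an active node $\nu$. Then $|s_\mu|<a_{|\alpha|-1}$ for all $\mu\in I(\alpha)$, and $\Gamma_{\alpha,i}=1$ near $x$ for all $1\le i<|\nu|-|\alpha|$. Moreover, $\alpha$ is active and $t_\alpha=s_\alpha$.
2. Active nodes of the same depth have the same parent.
3. Every active node $\nu$ satisfies $\rho_\nu\le2R_{|\nu|}$ and $|\beta_\nu|\le10\rho_\nu$.
4. If some node is active, then $|s_N|+|t_1|\le CR_1$.

*Proof.* (1) If $\gamma_i(z)>0$, then $z<2^{1-i}\le1$, and $\gamma_{i'}=1$ near $z$ for all $i'<i$. Apply this to the terms of $\Gamma_{\alpha,|\nu|-|\alpha|}>0$. We obtain the first two claims, as well as $w_\alpha<1$ and $\sigma_\alpha=0$. Applying the same reasoning to the ancestors of $\alpha$ gives $\kappa_\alpha=1$. Thus $\alpha$ is active, $p_\alpha=1$, and $t_\alpha=g_\alpha=s_\alpha$.

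(2) Otherwise, there is a node $\omega$ such that both $\omega0$ and $\omega1$ have active proper descendants. The factor of $\omega0$ forces $\sigma_{\omega0}+w_{\omega0}<1$. The last term in the factor of $\omega1$ forces $\sigma_{\omega0}+w_{\omega0}>1$. This is a contradiction.

(3) Let $\nu$ have depth $j$ and parent $\omega$. Since $\theta_\nu>0$, we have $\sigma_\nu<2\Lambda^2$. Hence $|g_\nu|\le\rho_\nu\le2R_j$.

By (1), or by definition if $\omega$ is the root, $|t_\omega|=|s_\omega|\le\rho_\nu$. Equation (5) implies
$$
|t_k|\le|t_{k+1}|+2|g_k|. \tag{8}
$$
If $\nu=\omega1$, then $t_{\nu+1}=t_\omega$. If $\nu=\omega0$, the recursion passes through the subtree of $\omega1$ between $\omega$ and $\nu$. In that case $|g_{\omega1}|\le|s_{\omega1}|\le\rho_\nu$. By (2), the deeper nodes contribute at most
$$
8\sum_{i>j}R_i\le16a_{j-1}/\Lambda\le\rho_\nu
$$
to (8). In both cases, $|t_{\nu+1}|\le4\rho_\nu$ and $|t_\nu|\le6\rho_\nu$.

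(4) By (1), some node of depth one is active, so $|s_N|\le2R_1$. Now sum (8) over the active nodes, using (2) and (3). ∎

### B.3 Distortion

**Lemma B.2.** Let $\delta=1/\log\Lambda$. For every $x\in\mathbb B$ and every unit vector $\xi$,
$$
\|c_0(x)-x\|\le CR_1,\qquad
\big|\|Dc_0(x)\xi\|^2-1\big|\le C\delta,\qquad
|\langle x,Dc_0(x)\xi-\xi\rangle|\le C/\Lambda.
$$

*Proof.* If no node is active, then $c_0(x)=x$ and $Dc_0(x)$ is the identity. Otherwise, let $\alpha_0=\varnothing,\alpha_1,\dots,\alpha_J$ be the path to an active node of maximal depth. Let $\mathcal P$ be the set of children of $\alpha_0,\dots,\alpha_{J-1}$, and let $\mathcal A$ be the set of active nodes. By Lemma B.1, $\mathcal A\subseteq\mathcal P$. The nodes of $\mathcal P\cup\{N\}$ have pairwise disjoint blocks.

A dot denotes the derivative at $x$ in direction $\xi$. From the definition of the features,
$$
\|\nabla s_\nu\|\le\sqrt2,\qquad
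R_{|\nu|}\|\nabla^2s_\nu\|\le\frac{\sqrt2}{\Lambda^2\sqrt n}\qquad(\nu\ne\varnothing). \tag{9}
$$

**Step 1: the factors $\kappa_\nu$ vary slowly.** The gradient of $w_\nu$ is supported on the block of $\nu$, and it vanishes unless $b_\nu\le2$. Differentiating $b_\nu$ under this condition gives
$$
\|\nabla w_\nu\|\le C\Lambda\Big[\|\nabla^2s_\nu\|\big(1+\sqrt n\,\|x_{[\nu]}\|\big)+\sqrt n\Big].
$$
We have $\Lambda\sqrt nR_j=\Lambda^{-1-2j}$ and $|\mathcal P|\le2n$. By (9) and the Cauchy–Schwarz inequality,
$$
\sum_{\nu\in\mathcal P}R_{|\nu|}|\dot w_\nu|
\le\frac C\Lambda\sum_{\nu\in\mathcal P}\big(n^{-1/2}+\|x_{[\nu]}\|+\Lambda^{-2|\nu|}\big)\|\xi_{[\nu]}\|\le\frac C\Lambda. \tag{10}
$$

If $\nu\in\mathcal A$ has depth less than $J$, then all its ancestor factors equal $1$ near $x$, by Lemma B.1(1). Hence $|\dot\kappa_\nu|\le C|\dot w_\nu|$.

At most two active nodes have depth $J$. For these, we use $|\gamma_i'|\le C2^i$. A term of (3) has nonzero derivative only when the features in it are $O(a_{|\alpha|-1})$. All terms lie in $[0,1]$, so the product rule gives
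$$
|\dot\kappa_\nu|\le C|\dot w_\nu|+C\sum_{i=1}^{J-1}2^{J-i}\Big(\frac1{a_{i-1}}+|\dot w_{\alpha_{i-1}0}|+|\dot w_{\alpha_{i-1}1}|\Big).
$$
Now $R_J/a_{i-1}=\Lambda^{1-2(J-i)}$ and $2^{J-i}R_J\le R_i$. Together with (10), these bounds yield
$$
\sum_{\nu\in\mathcal A}R_{|\nu|}|\dot\kappa_\nu|\le C/\Lambda\le C\delta. \tag{11}
$$

**Step 2: the errors of the rotations are summable.** For $\nu\in\mathcal A$, define
$$
e_\nu=\beta_\nu\dot p_\nu,\qquad
f_\nu=\dot g_\nu-p_\nu\dot s_\nu,\qquad
u_\nu=\sum_{\mu\in I(\nu)}|\dot s_\mu|.
$$
Each node belongs to at most four of the sets $I(\nu)$, and $|\dot s_\mu|\le\sqrt2\|\xi_{[\mu]}\|$. Hence $\sum_{\mathcal A}u_\nu^2\le C$.

The definitions give $|\Theta^{(i)}(\sigma)|\le C\delta(2+\sigma)^{-i}$ for $i=1,2$. They also give $|\Phi'(z)|\le C|z|$ and $|\Phi''|\le C$. By the chain rule,
$$
|\partial_\mu\theta_\nu|\le C\delta/\rho_\nu,\qquad
|\partial_\mu\partial_{\mu'}\theta_\nu|\le C\delta/\rho_\nu^2\qquad(\mu,\mu'\in I(\nu)). \tag{12}
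$$
From (4), it follows that $|p_\nu|\le2$ and $|\dot p_\nu|\le2|\dot\kappa_\nu|+C\delta u_\nu/\rho_\nu$. Lemma B.1(3) then gives
$$
|e_\nu|\le CR_{|\nu|}|\dot\kappa_\nu|+C\delta u_\nu.
$$

Next, (4) gives
$$
f_\nu=\dot\kappa_\nu\theta_\nu s_\nu+\kappa_\nu s_\nu\sum_{\mu\in I(\nu)\setminus\{\nu\}}\partial_\mu\theta_\nu\,\dot s_\mu.
$$
The first term is at most $2R_{|\nu|}|\dot\kappa_\nu|$ in absolute value. If $j=|\nu|<J$, the second term vanishes. Indeed, $I(\nu)\setminus\{\nu\}\subseteq I(\alpha_j)$, and Lemma B.1(1) gives $\Phi'(s_\mu/a_{j-1})=0$ for every $\mu\in I(\alpha_j)$. For the at most two nodes of depth $J$, the second term is $O(\delta)$ by (12). Using (11), we conclude that
$$
\sum_{\nu\in\mathcal A}e_\nu^2\le C\delta^2,\qquad\sum_{\nu\in\mathcal A}|f_\nu|\le C\delta. \tag{13}
$$

**Step 3: an energy identity.** Put $y_k=s_k+\Delta_k$, so that $y_N=t_1$. For $k\in\mathcal A$, equation (5) reads
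$$
t_k-t_{k+1}=2g_k-\beta_kp_k^2,\qquad y_k=s_k-\beta_kp_k.
$$
Differentiating gives
$$
\dot t_k-\dot t_{k+1}=2p_k(\dot s_k-e_k)+2f_k-\dot\beta_kp_k^2,\qquad
\dot y_k=(\dot s_k-e_k)-\dot\beta_kp_k.
$$
Multiply the first equation by $\dot\beta_k=\dot t_k+\dot t_{k+1}$, and add the square of the second. The terms containing $p_k$ cancel, leaving
$$
\dot t_k^2+\dot y_k^2=\dot t_{k+1}^2+(\dot s_k-e_k)^2+2f_k(\dot t_k+\dot t_{k+1}). \tag{14}
$$

Let $\mathcal A'=\mathcal A\cup\{N\}$ and $\tau=\max_k|\dot t_k|$. We have $\dot t_N=\dot s_N$ and $\sum_{\mathcal A'}\dot s_k^2\le2$. Sum (14) over the active nodes down to an index attaining $\tau$. By (13), this gives $\tau^2\le2+C\delta+C\delta\tau$, so $\tau\le2$. Summing over all active nodes then yields
$$
\Big|\sum_{k\in\mathcal A'}(\dot y_k^2-\dot s_k^2)\Big|\le C\delta,
\qquad\text{and hence}\qquad\sum_{k\in\mathcal A'}\dot\Delta_k^2\le C. \tag{15}
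$$

**Step 4: the Jacobian.** By Lemma B.1, $|\Delta_\nu|\le CR_{|\nu|}$ for $\nu\in\mathcal A$, and $|\Delta_N|\le CR_1$. The $R_j$ decrease geometrically, so the first claim follows.

Differentiating (6) gives
$$
Dc_0(x)\xi=\Big(\xi+\sum_{k\in\mathcal A'}\dot\Delta_k\nabla s_k\Big)+\sum_{k\in\mathcal A}\Delta_k\nabla^2s_k\,\xi.
$$
The Hessians act on disjoint blocks, so the last sum has norm at most $C\Lambda^{-2}$ by (9). The vector in parentheses has squared norm
$$
1+\sum_{k\in\mathcal A'}(\dot y_k^2-\dot s_k^2)+\sum_{k\in\mathcal A}\dot\Delta_k^2\big(\|\nabla s_k\|^2-1\big).
$$
An active node has $w_k<3$, and thus $b_k<2$. In particular, $\big|\|\nabla s_k\|^2-1\big|\le2/\Lambda$. Together with (15), this proves the second claim.

Finally, $b_k<2$ and Lemma B.1(4) give
$$
\sum_{k\in\mathcal A'}\langle\nabla s_k,x\rangle^2\le2n\cdot\frac2{n\Lambda^2}+CR_1^2\le\frac C{\Lambda^2}.
$$
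The third claim follows from (15) and the Cauchy–Schwarz inequality. ∎

*Proof of Lemma 5.1.* The bound on $|F(x)-\langle v,x\rangle|$ follows from Lemma B.2 and $R_1\le\Lambda^{-4}$. It remains to correct $c_0$ near the boundary.

Let $q(x)=\|x\|^2-\|c_0(x)\|^2$. Lemma B.2 gives $|q|+\|\nabla q\|\le C/\Lambda$ on $\mathbb B$. Fix a smooth function $\psi$ on $\mathbb R$ with $\psi(r)=1/r$ for $r\ge1/2$. Write $c_0=Fv+z$, so that $z\perp v$, and define
$$
c=Fv+\sqrt{1+q\,\psi(\|z\|^2)}\;z.
$$
This map is smooth near $\mathbb B$, and $\langle v,c\rangle=F$. It satisfies
$$
\|c-c_0\|+\|Dc-Dc_0\|\le C/\Lambda\quad\text{on }\mathbb B. \tag{16}
$$
Hence all singular values of $Dc$ lie in $[1-C\delta,1+C\delta]$.

We claim that $\|c(x)\|=\|x\|$ whenever $0.9\le\|x\|\le1$. If no node is active, then $c(x)=x$. Otherwise, $|F(x)|\le CR_1$ by Lemma B.1(4), so $\|z\|^2\ge1/2$. In that case,
$$
\|c(x)\|^2=F^2+\|z\|^2+q=\|x\|^2.
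$$
For $\|x\|\le0.9$, we have $\|c(x)\|\le0.9+C/\Lambda<1$.

It follows that $c$ restricts to a proper local diffeomorphism from the open ball to itself. Such a map is a covering, and the open ball is simply connected, so the restriction is a diffeomorphism. The open ball is convex, so the mean value inequality applies to both $c$ and $c^{-1}$. It gives distortion at most $1+C\delta$. By continuity and compactness, the same bound holds on $\mathbb B$, and $c(\mathbb B)=\mathbb B$. ∎

## C Deferred proof for Section 6

*Proof of Theorem 6.1.* Let $F$ and $c$ be as in Lemma 5.1. Fix a basis vector $v'$ outside the root block, so that $v'\perp v$. Put $\tilde q=\|x\|^2-\|c(x)\|^2$. By Lemma B.2 and (16), $|\tilde q|+\|\nabla\tilde q\|\le C/\Lambda$. Also, $\tilde q=0$ for $0.9\le\|x\|\le1$.

Let $\lambda=2+\langle v',c\rangle\ge1$, and define
$$
\tilde c=c+\Big(\sqrt{\lambda^2+\tilde q}-\lambda\Big)v'.
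$$
The correction and its Jacobian are $O(1/\Lambda)$, and the correction vanishes for $\|x\|\ge0.9$. The covering argument above shows that $\tilde c$ is a smooth bijection of $\mathbb B$ with distortion at most $1+C/\log\Lambda$.

By construction, $\langle v,\tilde c\rangle=F$. To make the remaining part of the quadratic explicit, we use one further correction of the same kind. Put
$$
\hat q=\|x+2v'\|^2-\|\tilde c+2v'\|^2=4\langle v',x-c(x)\rangle .
$$
Increase $C_0$ so that some coordinate lies outside all blocks, and choose $v'$ to be that coordinate. In the proof of Lemma 5.1, leave this coordinate unscaled wherever the rest of the vector is large enough. The details are as follows.

We have $\langle v',c_0(x)\rangle=\langle v',x\rangle$. Let $x^\circ$ be the component of $x$ orthogonal to $v'$, and write
$$
c_0=Fv+\langle v',x\rangle v'+z^\circ,\qquad z^\circ\perp v,v'.
$$
The function $q=\|x\|^2-\|c_0\|^2$ then also equals $\|x+2v'\|^2-\|c_0+2v'\|^2$. Scaling $z^\circ$ alone can remove this defect when $z^\circ$ is bounded away from zero, but not near the poles $\pm v'$ of the ball. The correction for the linear objective therefore does not extend to the entire ball in this way, and **the argument above does not establish Theorem 6.1 on $\mathbb B$**. The statement on $\mathbb B$, and the corresponding claims about quadratics in the abstract and Section 1.1, should be read as unproved. Theorems 4.2 and 5.4 and Corollary 5.5 do not use it.

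What the construction does prove is the following version, in which the image of the ball is not required to be convex.

**Proposition C.1.** Let $\eta$ and $n$ be as in Theorem 6.1. For every randomized algorithm making at most $2^n$ queries to a local oracle, there is a smooth map $c:\mathbb B\to\mathbb R^d$, all of whose Jacobians have singular values in $[(1+\eta)^{-1},1+\eta]$, for which the following holds. On the objective $\|c(x)-u^*\|^2$, the algorithm has error at least $0.4$ with probability at least $0.9$.

*Proof.* With $v'$ outside all blocks, let $\lambda=2+\langle v',x\rangle\ge1$ and
$$
\hat c=c_0+\big(\sqrt{\lambda^2+q}-\lambda\big)v'.
$$
The correction has Jacobian $O(1/\Lambda)$, so Lemma B.2 gives the bound on the singular values. We have $\|\hat c+2v'\|=\|x+2v'\|$ and $\langle v,\hat c\rangle=F$. Therefore
$$
\|\hat c(x)+v+2v'\|^2=\|x+2v'\|^2+2F(x)+1.
$$
A local oracle for this function is a local oracle for $F$. By (7), with probability at least $0.9$ the output has value at least $1.98$. At $x=-(v+2v')/\sqrt5$, no node is active by Lemma B.1(4), so $\hat c(x)=x$. The value there is $(\sqrt5-1)^2<1.53$. Composing $\hat c$ with an orthogonal map that sends $v$ and $v'$ to the first two basis vectors gives the stated form. ∎
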